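# RETAINING THE SECANT UPDATE IN THE SUCCESSIVE COLUMN CORRECTION METHOD CAN REDUCE ITS R-ORDER TO ONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The secant modification of the successive column correction method applies Broyden's update, takes one step, and then discards the update. We ask what happens if the update is retained. The analysis is local, with full steps, a Lipschitz Jacobian, a nonsingular root, and difference steps bounded by a multiple of the residual. The columns are corrected cyclically in $b$ groups. The error after $k$ iterations is always $O(e^{-ck^2})$, and for $b\le2$ the convergence is 5-step q-quadratic. For $b\ge3$, every problem, including every linear one, has an open set of starting data on which the r-order is exactly one. Yet Broyden's method and the column correction method are each multistep q-quadratically convergent. We find the exact rate on this set from the second largest root of an explicit polynomial. For an open set of second derivatives, the same loss occurs when the initial matrix is the exact Jacobian.

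**Key Words.** nonlinear equations, column correction, Broyden's method, r-order.

**AMS(MOS) subject classification.** 65H10

## 1. Introduction.

Let $F$ be a continuously differentiable map from an open convex set $D\subset R^n$ to $R^n$. We study iterations for $F(x)=0$ of the form

$$B_ks_k=-F(x_k),\qquad x_{k+1}=x_k+s_k. \tag{1.1}$$

Throughout, we assume that for some $x^*\in D$,

$$F(x^*)=0,\quad F'(x^*)\text{ is nonsingular},\quad F'\text{ is Lipschitz continuous on }D. \tag{1.2}$$

Broyden's method [1] makes the least change in $B_k$ that gives $B_{k+1}s_k=y_k$, where $y_k=F(x_{k+1})-F(x_k)$. Gay [3] proved that it solves linear systems in at most $2n$ steps and is locally $2n$-step q-quadratically convergent.

The successive column correction (SCC) method of Polak [12] and Feng and Li [2] recomputes one column per iteration by a finite difference, in cyclic order. It also terminates on linear systems, and it is locally $n$-step q-quadratically convergent [6, Theorem 2.3].

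Liu and Li [8] combined the two ideas in the SSCC method, and Li and Liu [6] proposed a column-secant variant, the CSSCC method. Both use the secant-modified matrix for one step only, and apply the next correction to the unmodified matrix. For the CSSCC method this makes no difference, because the modified column is the next one to be overwritten. The SSCC method, however, throws information away. Would it do better to keep it?

Schemes that keep both kinds of update are in use. Powell [13] and Moré and Trangenstein [11] supplement Broyden's update with updates in additional directions. Madsen, Nielsen and Tingleff [9] combine it with cyclic coordinate differences inside damped iterations. Error bounds of the form $e^{-ck^2}$ are known for greedy and random column corrections (Ye, Lin and Zhang [14]) and for a BFGS method that alternates secant and coordinate updates (Jin et al. [4]). These are upper bounds only, and related methods can be much faster [5]. Liu, Li and Wen [7] show that BFGS can have q-order one, which does not exclude multistep quadratic convergence. We know of no earlier lower bound for the combination of Broyden's update with column corrections.

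We show that retaining the update can destroy the convergence order of both parent methods. Following a suggestion in [6, Section 6], we allow the columns to be corrected in $b$ groups, so that $b=n$ is the original setting. If $b\ge3$, then every $F$ satisfying (1.2) has open sets of pairs $(x_0,B_0)$, arbitrarily close to $(x^*,F'(x^*))$, on which

$$\|x_k-x^*\|\ge10^{-k^2/(2b)}\quad\text{for all large }k. \tag{1.3}$$

This holds even when a third of the Jacobian is recomputed in every iteration. Neither the power $k^2$ nor the condition $b\ge3$ can be improved.

Section 2 states the method and proves the upper bounds. Section 3 analyzes one correction cycle with the step direction held fixed. Section 4 derives the exact rate and (1.3), and Section 5 treats the choice $B_0=F'(x_0)$. Section 6 contains some final remarks.

We write $\|\cdot\|$ for the $l_2$-norm and the spectral norm. The vector of $2\times2$ minors of $(x,y)$ is $x\wedge y$, and $\Lambda^2A$ is the second compound matrix, so that $\Lambda^2A(x\wedge y)=Ax\wedge Ay$. We use $\|\Lambda^2A-\Lambda^2B\|\le(\|A\|+\|B\|)\|A-B\|$. The distance between two lines is

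$$\operatorname{dist}(x,y)=\min_\pm\big\|\,x/\|x\|\pm y/\|y\|\,\big\|.$$

Finally, $a_k\asymp b_k$ means that $a_k/b_k$ lies between two positive constants.

## 2. The RSSCC method.

Partition $\{1,\dots,n\}$ into nonempty groups $G_0,\dots,G_{b-1}$, and set $G_k=G_{k\bmod b}$. The retained form of the SSCC method (RSSCC) is the following.

**ALGORITHM 2.1.** *Given $x_0$, $B_0$ and $C>0$, at each step $k\ge0$:*

1. *Compute $s_k$ and $x_{k+1}$ by (1.1). Stop if $F(x_{k+1})=0$.*
2. *Choose $h$ with $0<|h|\le C\|F(x_{k+1})\|$. Form $\tilde B_k$ from $B_k$ by replacing column $i$ with $(F(x_{k+1}+he_i)-F(x_{k+1}))/h$ for each $i\in G_k$.*
3. *Set $B_{k+1}=\tilde B_k+(y_k-\tilde B_ks_k)s_k^T/(s_k^Ts_k)$.*

Translating $x$, and multiplying $F$ and $B_0$ by $F'(x^*)^{-1}$, changes only the constant $C$. In the lemmas and proofs we therefore take $x^*=0$ and $F'(0)=I$. Put

$$E_k=B_k-I,\qquad f_k=F(x_k),\qquad w_k=s_k/\|s_k\|.$$

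Let $\Pi_k$ be the coordinate projection onto the group $G_k$, and for a unit vector $w$ let

$$P_k=I-\Pi_k,\qquad Q_k(w)=P_k(I-ww^T).$$

**LEMMA 2.1.** *There are $L\ge1$ and $\sigma_0\in(0,1/20]$ with the following property. If $\sigma\le\sigma_0$, $\|E_0\|\le2\sigma$ and $0<L\|x_0\|\le\sigma$, then Algorithm 2.1 is well defined, and until it stops,*

$$\|E_k\|\le4\sigma,\qquad \|x_{k+1}\|\le2(\|E_k\|+L\|x_k\|)\|x_k\|\le10\sigma\|x_k\|, \tag{2.1}$$

$$E_{k+1}=E_kQ_k(w_k)+N_k,\qquad E_{k+1}w_k=r_k,\qquad f_{k+1}=-\|s_k\|(E_kw_k-r_k), \tag{2.2}$$

*where $\|N_k\|,\|r_k\|\le L\|x_k\|$. Moreover, $\|s_k\|\asymp\|f_k\|\asymp\|x_k\|$.*

*Proof.* We use induction, with $\sigma_0$ small enough to keep all evaluation points in $D$. If $\|E_k\|\le4\sigma$, then $\|B_k^{-1}\|\le2$. Since

$$x_{k+1}=B_k^{-1}\big(E_kx_k-(f_k-x_k)\big)$$

and $f_k-x_k=O(\|x_k\|^2)$, the bound on $x_{k+1}$ follows. In particular $\|x_{k+1}\|\le\|x_k\|/2$, which gives the last assertion.

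Let $r_k=(y_k-s_k)/\|s_k\|$. By (1.2), $r_k=O(\|x_k\|)$ and $\tilde B_k-I=E_kP_k+O(\|x_{k+1}\|)$. Step 3 reads

$$E_{k+1}=(\tilde B_k-I)(I-w_kw_k^T)+r_kw_k^T. \tag{2.3}$$

Together with $f_{k+1}=y_k-B_ks_k$, this proves (2.2). Finally, $\|E_{k+1}\|\le\|E_0\|+L\sum_{i\le k}\|x_i\|\le4\sigma$. ∎

We record two consequences of the secant equation. Since $B_{k+1}s_k=f_{k+1}-f_k$ and $B_{k+1}s_{k+1}=-f_{k+1}$,

$$\Lambda^2B_{k+1}(s_k\wedge s_{k+1})=f_k\wedge f_{k+1}. \tag{2.4}$$

For $k\ge1$, write $w_k=(w_k^Tw_{k-1})w_{k-1}+\theta_kt_k$, where $t_k\perp w_{k-1}$ is a unit vector and $\theta_k=\|w_{k-1}\wedge w_k\|$. Then (2.2) gives

$$f_{k+1}=-\|s_k\|(\theta_kE_kt_k+r_k'),\qquad\|r_k'\|\le2L\|x_{k-1}\|. \tag{2.5}$$

Without the secant updates, a cycle of corrections would annihilate the old error. With them, it still contracts it.

**LEMMA 2.2.** *For any unit vectors $w_k,\dots,w_{k+b-1}$,*

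$$\|Q_k(w_k)\cdots Q_{k+b-1}(w_{k+b-1})\|^2\le b/(b+1).$$

*Proof.* We use the standard argument for cyclic projections. Apply the $2b$ orthogonal projections successively to a row vector $z$, obtaining $z'$. Let $g_1,\dots,g_b$ be the changes caused by the factors $I-ww^T$. Then $\sum_i\|g_i\|^2\le\|z\|^2-\|z'\|^2$.

Each group of coordinates is set to zero once, and is afterwards changed only by the $g_i$. Hence $\|z'\Pi_j\|^2\le b\sum_i\|g_i\Pi_j\|^2$. Summing over $j$ gives $\|z'\|^2\le b(\|z\|^2-\|z'\|^2)$. ∎

**THEOREM 2.3.** *If $(x_0,B_0)$ is sufficiently close to $(x^*,F'(x^*))$, then Algorithm 2.1 either reaches $x^*$, or converges q-superlinearly with $B_k\to F'(x^*)$ and*

$$\ln\|x_k-x^*\|\le-\frac{\ln(1+1/b)}{4b}\,k^2+O(k).$$

*Proof.* Let $\rho=(b/(b+1))^{1/(2b)}$, so that $\rho>1/2$. By Lemmas 2.1 and 2.2,

$$\|E_k\|=O\Big(\rho^k+\sum_{i<k}2^{-i}\rho^{k-i}\Big)=O(\rho^k).$$

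By (2.1), $\|x_{k+1}\|=O(\rho^k\|x_k\|)$. Take logarithms and sum. ∎

**THEOREM 2.4.** *If, in addition, $b\le2$, then the convergence is 5-step q-quadratic.*

*Proof.* Here $P_kP_{k+1}=0$, so $P_k(I-w_kw_k^T)P_{k+1}$ has rank at most one. By (2.2), $\Lambda^2E_{k+2}=O(\|x_k\|)$. Also by (2.2), each of $f_{k+3}/\|s_{k+2}\|$ and $f_{k+4}/\|s_{k+3}\|$ has the form $E_{k+2}v+O(\|x_{k+2}\|)$ with $\|v\|\le1$. Therefore

$$\|f_{k+3}\wedge f_{k+4}\|=O(\|x_k\|\,\|s_{k+2}\|\,\|s_{k+3}\|).$$

By (2.4), $\theta_{k+4}\|s_{k+4}\|=O(\|x_k\|\|x_{k+2}\|)$. Now (2.5) gives $\|x_{k+5}\|=O(\|x_k\|\|x_{k+2}\|)$. ∎

## 3. The correction cycle for a fixed step direction.

Mannel [10] observed numerically that the normalized steps of Broyden-like methods cluster on a line. We shall find runs of Algorithm 2.1 with this property, so we first study a cycle in which all steps are parallel.

From now on $b\ge3$. Let $u$ be a unit vector for which all the numbers $p_j=\|\Pi_ju\|^2$ are positive. Let $V$ be the span of the orthonormal vectors $v_j=\Pi_ju/\sqrt{p_j}$, and put

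$$M(u)=Q_0(u)\cdots Q_{b-1}(u).$$

We say that a row vector lies in a subspace if its transpose does.

**LEMMA 3.1.** *The characteristic polynomial of $M(u)$ is $\lambda^{n-b+1}\chi_u(\lambda)$, where*

$$\chi_u(\lambda)=\frac{\lambda^{b+1}-\prod_{j=0}^{b-1}\big((1+p_j)\lambda-p_j\big)}{(\lambda-1)^2}. \tag{3.1}$$

*If $z$ is a left eigenvector for a real eigenvalue $\lambda\ne0$, then $z\in V\cap u^\perp$, and*

$$zQ_0(u)\cdots Q_{k-1}(u)v_k\ne0\qquad(k\ge0). \tag{3.2}$$

*Proof.* The symmetric matrices $P_j$ and $I-uu^T$ preserve $V$ and $V^\perp$. On $V^\perp$ we have $M(u)=P_0\cdots P_{b-1}=0$. Hence $z\in V\cap u^\perp$, and we may work in $V$ with the basis $v_j$. There $u$ has coordinates $u_j=\sqrt{p_j}$.

Write a row vector orthogonal to $u$ as $\zeta(I-uu^T)$. Multiplying it by $Q_j(u)$ amounts to the replacement

$$\zeta_j\leftarrow u_j(\zeta u). \tag{3.3}$$

Let $H$ be the Gauss–Seidel sweep that performs (3.3) for $j=0,\dots,b-1$. It fixes $u^T$ and induces $M(u)$ on $u^\perp$. So it suffices to show that $\det(\lambda I-H)=(\lambda-1)\chi_u(\lambda)$.

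Split $uu^T=W+U$, with $W$ strictly lower triangular and $U$ upper triangular. Then

$$\det(\lambda I-H)=\det(\lambda(I-W)-U)=p_0\cdots p_{b-1}\det K,$$

where $K$ has diagonal entries $\lambda/p_j-1$, entries $-1$ above the diagonal, and entries $-\lambda$ below it. Adding $x$ to every entry of $K$ gives a determinant $g(x)$ that is affine in $x$. The matrix is triangular for $x=1$ and for $x=\lambda$. The identity $g(0)=(\lambda g(1)-g(\lambda))/(\lambda-1)$ now yields (3.1).

By Lemma 2.2, $\lambda\ne1$. Adding a suitable multiple of $u^T$ to $z$ therefore gives $\zeta\neq0$ with $\zeta H=\lambda\zeta$. Let $S_j$ be the value of $\zeta u$ after $j$ replacements. Then

$$\lambda\zeta_j=u_jS_j,\qquad S_{j+1}=(1+p_j-p_j/\lambda)S_j,\qquad S_b=\lambda S_0.$$

If one $S_j$ vanished, all would vanish, and so would $\zeta$. For $k<b$, the left side of (3.2) is $\zeta_k-u_kS_k=(1/\lambda-1)u_kS_k\ne0$. The remaining cases follow by periodicity. ∎

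List the eigenvalues of $M(u)$ as $\lambda_1(u),\lambda_2(u),\dots$ by decreasing modulus, with multiplicity. We call $u$ *admissible* if all $p_j>0$ and

$$|\lambda_1(u)|>|\lambda_2(u)|>|\lambda_3(u)|.$$

Then $\lambda_1$ and $\lambda_2$ are real, simple and nonzero, and $\lambda_1\lambda_2$ is a simple, strictly dominant eigenvalue of $\Lambda^2M(u)$. Admissibility is an open condition. By (3.1), it does not depend on the order of the groups.

Admissible vectors exist for every partition with $b\ge3$. For $(p_j)=(4/9,4/9,1/9,0,\dots,0)$, the polynomial (3.1) is

$$\lambda^{b-3}(729\lambda^2-232\lambda+16)/729. \tag{3.4}$$

Its nonzero roots are $(116\pm16\sqrt7)/729$, that is, $0.217\ldots$ and $0.101\ldots$. Nearby positive weights therefore give an admissible $u$ with $\lambda_2(u)>1/10$.

Fix an admissible $u$, and let $z_0,z_0'$ be unit left eigenvectors for $\lambda_1,\lambda_2$. Let $z_k,z_k'$ be their normalized images under $Q_0(u)\cdots Q_{k-1}(u)$, and let $Z_k$ be the normalization of $z_k\wedge z_k'$. Up to sign, these sequences have period $b$.

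**LEMMA 3.2.** *There are a unit vector $t\in V\cap u^\perp$ and $\mu\in(0,1/2]$ such that, for all $k$,*

$$|z_kt|\ge2\mu,\qquad|Z_k(t\wedge P_kt)|\ge2\mu. \tag{3.5}$$

*Proof.* For $t\in V\cap u^\perp$ we have $t\wedge P_kt=-(v_k^Tt)\,t\wedge v_k$. It is thus enough that

$$z_kt,\qquad v_k^Tt,\qquad (z_k'v_k)z_kt-(z_kv_k)z_k't$$

be nonzero for $0\le k<b$. The rows $z_k,z_k'$ are independent elements of $V\cap u^\perp$. Also $z_kv_k\ne0$ by (3.2), and $v_k$ is not parallel to $u$. So these are $3b$ nonzero linear forms on $V\cap u^\perp$, and we choose $t$ outside their kernels. ∎

We also need the familiar stability of the power method.

**LEMMA 3.3.** *Let $A_k$ be square matrices of period $b$, and suppose that $A=A_0\cdots A_{b-1}$ has a simple, real, nonzero, strictly dominant eigenvalue. Let $z_0$ be a unit left eigenvector for it, and put $\alpha_k=\|z_kA_k\|$ and $z_{k+1}=z_kA_k/\alpha_k$. For each $\epsilon>0$ there is $\eta\in(0,1]$ such that any finite sequence of rows with $\xi_0\ne0$ and*

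$$\big\|\xi_0/\|\xi_0\|-z_0\big\|\le\eta,\qquad\|\xi_{k+1}-\xi_kA_k\|\le\eta\|\xi_k\|$$

*has only nonzero terms and satisfies*

$$\big\|\xi_k/\|\xi_k\|-z_k\big\|\le\epsilon,\qquad\big|\,\|\xi_{k+1}\|/\|\xi_k\|-\alpha_k\big|\le\epsilon. \tag{3.6}$$

*Proof.* The map $\xi\mapsto\xi A^{2l}/\|\xi A^{2l}\|$ fixes $z_0$, and its derivative there tends to zero as $l\to\infty$. Fix $l$ so that it maps every sufficiently small closed ball about $z_0$ on the sphere into the ball of half the radius.

Choose such a ball so small that the first $2lb$ unperturbed steps from it satisfy (3.6) with $\epsilon/2$. By compactness, for small $\eta$ the perturbed steps satisfy (3.6), and their final direction lies in the ball again. Repeat the argument. ∎

## 4. The exact convergence rate for three or more groups.

By (2.5), one iteration reduces the error by a factor of about $\theta_k\|E_k\|$. The difficulty is to bound the angle $\theta_k$ from below, since Gay's finite termination occurs when consecutive steps become parallel. We use (2.4) to express this angle through $\Lambda^2E_k$. We then control $E_k$ and $\Lambda^2E_k$ by invariant cones, a standard device in the study of matrix products.

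**LEMMA 4.1.** *Let $u$ be admissible, let $t$ be as in Lemma 3.2, and let $\delta>0$ be sufficiently small. There are $\kappa,\tau>0$, independent of $F$, with the following property. Put*

$$X=uz_0+\kappa tz_0',\qquad w^*=\sqrt{1-\delta^2}\,u+\delta t.$$

*Suppose that $0<\sigma\le\min\{\tau,\sigma_0\}$ and*

$$\|E_0-\sigma X\|\le\tau\sigma,\qquad\operatorname{dist}(s_0,w^*)\le\tau,\qquad0<L\|x_0\|\le\tau\sigma. \tag{4.1}$$

*Then Algorithm 2.1 never stops. There is an admissible $u_\infty$ with $\operatorname{dist}(u_\infty,u)\le2\delta$ and $\operatorname{dist}(s_k,u_\infty)\to0$, and*

$$\ln\frac{\|x_{k+1}\|}{\|x_k\|}=\frac kb\ln|\lambda_2(u_\infty)|+o(k). \tag{4.2}$$

*Proof.* *Step 1: the constants.* Put $\alpha_k=\|z_kQ_k(u)\|$ and $\beta_k=\|Z_k\Lambda^2Q_k(u)\|$. Their products over a period are $|\lambda_1|$ and $|\lambda_1\lambda_2|$. Let $\omega_1(u),\omega_2(u)$ be dominant unit right eigenvectors of $M(u)$ and $\Lambda^2M(u)$.

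Choose $\epsilon\in(0,\mu/3]$ so that $|z_0\omega_1(u)|,|Z_0\omega_2(u)|\ge3\epsilon$ and

$$a:=\min_k\min\{\alpha_k,\beta_k\}-\epsilon>0,\qquad\prod_{k<b}(\beta_k+\epsilon)<\prod_{k<b}(\alpha_k-\epsilon)^2. \tag{4.3}$$

Note that $a<1$. Let $\eta$ serve in Lemma 3.3 for both $Q_k(u)$ and $\Lambda^2Q_k(u)$. We require $\delta\le\min\{\eta/8,\mu/24\}$. We also require that every unit $u'$ with $\operatorname{dist}(u',u)\le2\delta$ be admissible and satisfy

$$|z_0\omega_1(u')|\ge2\epsilon,\qquad|Z_0\omega_2(u')|\ge2\epsilon. \tag{4.4}$$

Choose $\kappa\in(0,\delta\eta/4]$ so that $\operatorname{dist}(Xt,u)<\delta$. Since $\delta\le\operatorname{dist}(w^*,u)<2\delta$, the sine $\theta^*$ of the angle between $w^*$ and $Xt$ is positive. Put

$$\kappa'=\kappa\|z_0\wedge z_0'\|,\qquad c_0=\min\{\delta,\ \theta^*/2,\ \mu\kappa'/256\}.$$

The number $\tau$ is chosen last, small enough for the finitely many requirements below. In Steps 2–4, the constants in $O(\cdot)$ depend only on the choices already made, and not on $k$, $\sigma$, $\tau$ or $F$. For small $\tau$, Lemma 2.1 applies and gives

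$$L\|x_k\|\le\tau\sigma a^{2k}. \tag{4.5}$$

*Step 2: the induction hypothesis.* Define $\theta_0=\delta$ and $t_0=\pm t$, with the sign for which $w_0$ is within $\tau$ of $\pm w^*$. We claim that, for all $k$,

$$s_k\ne0,\qquad\operatorname{dist}(w_k,u)\le2\delta,\qquad\operatorname{dist}(t_k,t)\le4\delta,\qquad\theta_k\ge c_0a^k. \tag{4.6}$$

Whenever (4.6) holds, we can write

$$f_{k+1}=-\|s_k\|\theta_kg_k,\qquad g_k=E_kt_k+O(\tau\sigma a^k). \tag{4.7}$$

For $k\ge1$ this follows from (2.5) and (4.5). For $k=0$ it follows from (2.2), (4.1) and $Xu=0$.

The claim holds for $k=0$. By (4.7), $f_1\neq0$ and $\operatorname{dist}(w_1,Xt)=O(\tau)$. Hence $\theta_1=\theta^*+O(\tau)$. Moreover, $t_1$ is within $O(\tau)$ of a unit vector in $\operatorname{span}\{u,t\}$ orthogonal to $w^*$. This proves the claim for $k=1$. Assume now that it holds up to some $k\ge1$.

*Step 3: the rows of $E_i$ and $\Lambda^2E_i$.* For a unit vector $e$, let

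$$\Phi(e)=\{(e+g/\delta)^T:\ g\perp e,\ \|g\|\le1\}.$$

If $\varphi y$ has the same strict sign for all $\varphi\in\Phi(e)$, then

$$\|y-(e^Ty)e\|<\delta|e^Ty|,\quad\text{and so}\quad\operatorname{dist}(y,e)\le\delta. \tag{4.8}$$

For $\varphi\in\Phi(u)$ and $\psi\in\Phi(u\wedge t)$, put $\xi_i=\varphi E_i$ and $\Xi_i=\psi\Lambda^2E_i$. We have $\|\varphi X-z_0\|\le\kappa/\delta\le\eta/4$ and $\psi\Lambda^2X=\kappa'Z_0$. Thus $\xi_0$ and $\Xi_0$ satisfy the initial condition of Lemma 3.3 for small $\tau$. For $i<k$, (2.2), (4.5) and (4.6) give

$$\begin{aligned}
\|\xi_{i+1}-\xi_iQ_i(u)\|&\le2\delta\|\xi_i\|+O(\tau\sigma a^{2i}),\\
\|\Xi_{i+1}-\Xi_i\Lambda^2Q_i(u)\|&\le4\delta\|\Xi_i\|+O(\tau\sigma^2a^{2i}).
\end{aligned}$$

The right sides are at most $\eta\|\xi_i\|$ and $\eta\|\Xi_i\|$, provided that

$$\|\xi_i\|\ge\sigma a^i/2,\qquad\|\Xi_i\|\ge\kappa'\sigma^2a^i/2. \tag{4.9}$$

Now (4.9) holds for $i=0$, and Lemma 3.3 carries it from $i$ to $i+1$. Consequently, up to index $k$, both sequences satisfy (4.9) and (3.6), with $Z_i,\beta_i$ in the case of $\Xi_i$. This holds for every $\varphi$ and $\psi$.

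*Step 4: the next step and the next angle.* For $i\le k$, (4.7) and Step 3 show that $\varphi g_i/\|\xi_i\|$ differs from $\pm z_it$ by at most

$$\epsilon+4\delta+O(\tau)\le\mu.$$

The sign depends on $t_i$ but not on $\varphi$. By (3.5) and (4.8), $g_i\ne0$ and $\operatorname{dist}(g_i,u)\le\delta$. Since $B_{k+1}^{-1}=I+O(\sigma)$, we obtain $s_{k+1}\ne0$ and $\operatorname{dist}(w_{k+1},u)\le2\delta$.

Because $t_k\perp w_{k-1}$, (2.2) gives $E_kt_k=E_{k-1}P_{k-1}t_k+N_{k-1}t_k$. Therefore

$$g_{k-1}\wedge g_k=\Lambda^2E_{k-1}(t_{k-1}\wedge P_{k-1}t_k)+O(\tau\sigma^2a^k).$$

It follows that $\psi(g_{k-1}\wedge g_k)/\|\Xi_{k-1}\|$ differs from $\pm Z_{k-1}(t\wedge P_{k-1}t)$ by at most

$$\epsilon+8\delta+O(\tau)\le\mu,$$

with a sign independent of $\psi$. By (3.5) and (4.8), $g_{k-1}\wedge g_k$ is nonzero and $\operatorname{dist}(g_{k-1}\wedge g_k,u\wedge t)\le\delta$. By (2.4), $\theta_{k+1}>0$ and

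$$\operatorname{dist}(w_k\wedge t_{k+1},u\wedge t)\le2\delta.$$

Identify $x\wedge y$ with the skew matrix $yx^T-xy^T$, which maps $x$ to $y$ when the pair is orthonormal. Under this linear identification, the spectral norm is at most the $l_2$-norm. Hence $\operatorname{dist}(t_{k+1},t)\le2\delta+\operatorname{dist}(w_k,u)\le4\delta$.

From here on take $\varphi=u^T$ and $\psi=(u\wedge t)^T$. The preceding estimates and (4.8) give

$$\mu\le\frac{\|g_i\|}{\|\xi_i\|}\le2\quad(i\le k),\qquad\mu\le\frac{\|g_{k-1}\wedge g_k\|}{\|\Xi_{k-1}\|}\le2. \tag{4.10}$$

By (2.4) and (4.7),

$$\theta_{k+1}=(1+O(\sigma))\frac{\|g_{k-1}\wedge g_k\|}{\|g_{k-1}\|\,\|g_k\|}. \tag{4.11}$$

Using (4.9), (4.10) and $\|\xi_i\|\le4\sigma$, we find $\theta_{k+1}\ge\mu\kappa'a^{k-1}/256\ge c_0a^{k+1}$. This completes the induction.

*Step 5: the rate.* By (3.6), (4.7), (4.10) and (4.11),

$$\theta_k\asymp\frac{\|\Xi_k\|}{\|\xi_k\|^2},\qquad\frac{\|x_{k+1}\|}{\|x_k\|}\asymp\frac{\|\Xi_k\|}{\|\xi_k\|}. \tag{4.12}$$

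By (3.6) and (4.3), $\theta_k$ tends to zero geometrically. The lines spanned by the steps therefore converge to the line of a unit vector $u_\infty$ with $\operatorname{dist}(u_\infty,u)\le2\delta$.

By (4.5) and (4.9), $\|N_k\|=o(\|\xi_k\|)$. Thus, for $k$ divisible by $b$,

$$\xi_{k+b}=\xi_kM(u_\infty)+o(\|\xi_k\|).$$

For these $k$, (3.6) and (4.4) give $|\xi_k\omega_1(u_\infty)|\ge\epsilon\|\xi_k\|$. Multiplying by $\omega_1(u_\infty)$, we get

$$\xi_{k+b}\,\omega_1(u_\infty)=(\lambda_1(u_\infty)+o(1))\,\xi_k\,\omega_1(u_\infty).$$

Hence $\ln\|\xi_k\|=(k/b)\ln|\lambda_1(u_\infty)|+o(k)$, and (3.6) extends this to all $k$. The same argument with $\omega_2(u_\infty)$ gives

$$\ln\|\Xi_k\|=(k/b)\ln|\lambda_1(u_\infty)\lambda_2(u_\infty)|+o(k).$$

Substitution in (4.12) proves (4.2). ∎

**THEOREM 4.2.** *Let $F$ satisfy (1.2), let $b\ge3$, let $u$ be admissible, and let $\delta'>0$. Every neighborhood of $(x^*,F'(x^*))$ contains a nonempty open set of pairs $(x_0,B_0)$ for which the following holds, for all permitted difference steps. Algorithm 2.1 never stops, and its step directions converge up to sign to an admissible $u_\infty$ with $\operatorname{dist}(u_\infty,u)<\delta'$. Moreover,*

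$$\lim_{k\to\infty}\frac{\ln\|x_k-x^*\|}{k^2}=\frac{\ln|\lambda_2(u_\infty)|}{2b}, \tag{4.13}$$

*where $\lambda_2(u_\infty)$ is the root of $\chi_{u_\infty}$ of second largest modulus.*

*Proof.* Apply Lemma 4.1 with $2\delta<\delta'$. Take $\sigma$ small and $B_0=I+\sigma X$. By the inverse function theorem, there are arbitrarily small $x_0\ne0$ for which $F(x_0)$ is a multiple of $B_0w^*$. For these, (4.1) holds with strict inequalities, so it also holds for all nearby pairs. Summing (4.2) gives (4.13). ∎

**THEOREM 4.3.** *Let $F$ satisfy (1.2) and let $b\ge3$. Every neighborhood of $(x^*,F'(x^*))$ contains a nonempty open set of starting data for which the iterates converge and satisfy (1.3). These sequences have r-order one, and they are not $m$-step q-quadratically convergent for any $m$.*

*Proof.* Choose $u$ as after (3.4), and take $\delta'$ so small that $\lambda_2(u_\infty)>1/10$. Then (4.13) implies (1.3). Hence $\|x_k-x^*\|^{1/p^k}\to1$ for every $p>1$, so the r-order is one. Finally, $m$-step q-quadratic convergence would give $\ln\|x_{jm}-x^*\|\le-c\,2^j$ for some $c>0$ and all large $j$, contradicting (1.3). ∎

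## 5. The exact initial Jacobian.

In practice, as in the experiments of [6], $B_0$ is usually computed from the Jacobian at $x_0$. Even the exact Jacobian does not remove the difficulty.

**THEOREM 5.1.** *Let $b\ge3$, let $u$ be admissible, and let $\delta'>0$. There are a nonempty open set $\mathcal T$ of symmetric bilinear maps $R^n\times R^n\to R^n$, and a nonempty open subset $\mathcal W$ of the unit sphere, with the following property. Let $F$ be twice continuously differentiable and satisfy (1.2), with $F'(x^*)^{-1}F''(x^*)\in\mathcal T$. For each $d\in\mathcal W$ and all sufficiently small $\sigma>0$, the conclusions of Theorem 4.2 hold for*

$$x_0=x^*+\sigma d,\qquad B_0=F'(x_0).$$

*Proof.* After normalization, let $T=F''(0)$ and $A=T[d,\cdot]$. Taylor expansion gives

$$E_0=\sigma A+o(\sigma),\qquad x_1=\tfrac12\sigma^2Ad+o(\sigma^2),$$

$$w_0=-d+O(\sigma),\qquad r_0=-\tfrac12\sigma Ad+o(\sigma).$$

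If $Ad\ne0$, then $x_1\ne0$ for small $\sigma$, and by (2.3), as $\sigma\to0$,

$$E_1/\sigma\to AP_0(I-dd^T)+\tfrac12Add^T,\qquad\operatorname{dist}(s_1,Ad)\to0,\qquad x_1/\sigma\to0. \tag{5.1}$$

We shall apply Lemma 4.1 starting from index 1. Let $X,w^*,\tau$ be given by that lemma, with $2\delta<\delta'$, for the order $G_1,\dots,G_{b-1},G_0$.

The matrix $X$ maps $V$ onto $\operatorname{span}\{u,t\}$ and annihilates $u$. Choose $d\in V$ with $Xd=w^*$, add a multiple of $u$ so that $\Pi_0d\ne0$, and normalize $d$. Put

$$\hat d=\Pi_0d/\|\Pi_0d\|^2,\qquad Y=X-X\hat d\,d^T,\qquad A=Y+(2Xd-Yd)\hat d^{\,T}.$$

Both $d$ and the rows of $X$ lie in $V$, and $\Pi_0V$ is a line. Hence $Y\Pi_0=0$. It follows that $AP_0=Y$ and $Ad=2Xd$, while $Y(I-dd^T)=X(I-dd^T)$. The first limit in (5.1) is therefore $X$, and $Ad$ is a nonzero multiple of $w^*$. This $A$ equals $T[d,\cdot]$ for the symmetric map

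$$T[x,y]=(d^Tx)Ay+(d^Ty)Ax-(d^Tx)(d^Ty)Ad.$$

The limits in (5.1) depend continuously on $(T,d)$, and $\tau$ does not depend on $F$. So for all nearby $(T,d)$, the data at index 1 satisfy (4.1) when $\sigma$ is small. Lemma 4.1 completes the proof. ∎

## 6. Concluding remarks.

Discarding the Broyden update is essential to the order of the SSCC method when $n\ge3$. If it is retained, it moves error from the columns awaiting correction into those already corrected. With one or two groups, the surviving error has rank at most one, apart from nonlinear terms, and the secant equation neutralizes it. With three or more groups, an error of rank two can circulate forever. Its weaker component then sets the rate, which is why (4.13) contains $\lambda_2$ rather than $\lambda_1$. For a given limiting direction, this rate is the same for every correction order, including the reversed order recommended in [6].

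The results are asymptotic and assume exact arithmetic, and we have made no numerical experiments. We have proved r-order one on open sets, but not for almost all starting data. The coefficients of $k^2$ in Theorem 2.3 and in (1.3) differ by a factor of order $b$, and the sharp worst-case dependence on $b$ remains open.
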